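# Multilevel Sampling Learns the Same Graph Neural Network Without Neighborhood Explosion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of an $L$-layer graph neural network at one node depends on a neighborhood that can be exponentially large in $L$. Neighborhood sampling shrinks this neighborhood, but it changes the network that is learned. We show that the trade-off is not inherent for wide graph convolutional networks (GCNs) with standard initialization. We construct a sampler that, on every graph, estimates the output and the gradient of a ReLU GCN to accuracy $\epsilon$ from $\mathrm{poly}(L/\epsilon)$ nodes, regardless of the size and the degrees of the graph. At polynomial width, noisy gradient descent with this sampler produces the same trajectory of weights as training without sampling, up to $\epsilon$ in total variation. The Gaussian process and the neural tangent kernel are recovered as well. In contrast, every sampler that reweights edges nonnegatively without looking at the features needs $2^{\Omega(L)}$ nodes for inverse-polynomial accuracy. This class includes node-wise, layer-wise, and subgraph sampling. For tanh and erf networks, polynomial cost is possible exactly up to the edge of chaos.

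## 1 Introduction

A graph convolutional network (Kipf & Welling, 2017) alternates between averaging over neighbors and applying a nonlinear layer. One term of its training loss therefore involves an entire $L$-hop neighborhood. On large graphs this neighborhood is replaced by a sample, drawn node by node (Hamilton et al., 2017), layer by layer (Chen et al., 2018a; Zou et al., 2019), or as a subgraph (Chiang et al., 2019; Zeng et al., 2020). Sampled gradients are consistent as the budget grows (Chen & Luss, 2018), but the known graph-independent budget for node-wise sampling is about $\epsilon^{-2L}$ (Sato et al., 2022), which is again exponential in the depth. Niu et al. (2025) examined infinitely wide GCNs. They found that the established samplers lead to different Gaussian processes (GPs) at finite budgets, and that none of them appears to be the best.

This leaves a basic question open: can any sampler avoid the exponential growth and still learn the same network? We answer it affirmatively for wide, bias-free GCNs with Gaussian initialization. The answer needs no assumption on the graph, no pass over the whole graph, and no stored embeddings.

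Our results are as follows.

1. (Section 3) The established approaches cannot succeed. Any feature-independent sampler with nonnegative edge weights needs $2^{\Omega(L)}$ nodes to reproduce the GP variance within $L^{-3}/100$, already on a binary tree.

2. (Sections 4.1 and 4.2) We construct a sampler that combines random walks with signs. It estimates the output and the gradient of a finite-width ReLU GCN from $\mathrm{poly}(L/\epsilon)$ nodes. To our knowledge, no earlier sampler has such a guarantee on arbitrary graphs.

3. (Section 4.3) Training with this sampler learns the same network. Under noisy gradient descent, the runs with and without sampling can be coupled so that, with probability $1-\epsilon$, all weights agree at all steps. The kernel evolution of Niu et al. (2025) is also reproduced, uniformly in time.

4. (Section 5) For tanh and erf, the same results hold when the slope of the activation at zero is at most one. For any larger slope, every algorithm must read exponentially many nodes.

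All proofs are in Appendix A. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 2 Background: Wide GCN and Its Kernels

### 2.1 The Network

Let $A$ be a nonnegative, row-stochastic adjacency matrix on $N$ nodes. The graph may be directed. Each node $v$ has an input vector with $\|h_0(v)\|\le1$. A GCN of depth $L\ge2$ and width $d$ computes

$$a_l(v)=\sum_{v'}A_{vv'}h_{l-1}(v'),\qquad h_l(v)=\Phi_l(a_l(v)),\qquad \Phi_l(u)=\frac{\phi(W_lu)}{\sqrt d},\tag{1}$$

and outputs $f(x)=\langle w_L,a_L(x)\rangle$. The weights $\theta=(W_1,\dots,W_{L-1},w_L)$ are initialized with independent standard normal entries. Until Section 5, the activation is

$$\phi(z)=\alpha z+\beta|z|,\qquad \alpha^2+\beta^2=1,\qquad \beta^2\ge1/L.$$

The choice $\alpha=\beta=1/\sqrt2$ is ReLU with the usual weight variance. The family also contains leaky ReLUs, down to the nearly linear ones used to keep deep kernels nondegenerate (Li et al., 2022b). We put $\dot\phi(z)=\alpha+\beta\operatorname{sgn}z$ and write $\nabla f$ for the gradient in $\theta$ returned by backpropagation.

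Since $\phi$ is positively homogeneous, other weight scales only multiply $f$ by a constant. The symmetric normalization of $A$ also reduces to (1), after the features of each node $v$ are divided by $\sqrt{\deg v}$. Errors at a target $x$ are then multiplied by $\sqrt{\deg x}$.

A *walk of length $l$ from $v$* is a sequence $v_l=v,v_{l-1},\dots,v_0$ with $v_{j-1}\sim A(v_j,\cdot)$. We measure the cost of our sampler by the total number of walk steps.

### 2.2 Kernels and Their Evolution

Define

$$K(x,x')=\langle a_L(x),a_L(x')\rangle,\qquad \Theta(x,x')=\langle\nabla f(x),\nabla f(x')\rangle.$$

Their infinite-width limits are the covariance of the GCN-GP and the neural tangent kernel. Let the subscripts $b$ and $c$ refer to the training and the test nodes. With $N_b$ labels $y_b$ and learning rate $\eta$, the GP trained for time $t$ has mean and covariance

$$\mu_c(t)=\Xi y_b,\qquad K_{cc}(t)=[-\Xi,\;I]\,K\,[-\Xi,\;I]^T,\qquad \Xi=\Theta_{cb}\int_0^{t\eta/N_b}e^{-s\Theta_{bb}}\,ds.\tag{2}$$

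At $t=\infty$ these are also the posterior mean and covariance (Niu et al., 2025, Section 3).

## 3 Sampling With Nonnegative Weights

The established samplers run the unchanged layers on a smaller, reweighted graph. We formalize this common structure.

**Definition 1 (Nonnegative sampler).** A nonnegative sampler draws a layered computation graph whose law does not depend on the inputs or the weights. The vertices are copies of nodes, and layer $L$ consists of the target $x$. A copy of $v$ may be joined to a copy of $v'$ in the layer below, with any nonnegative weight, if $A_{vv'}>0$. The sampled network uses these weights in place of $A$ in (1).

The definition permits arbitrary fanouts, importance weights, repeated nodes, and dependence between layers. Unbiasedness is not required.

**Theorem 1.** *Consider the infinitely wide ReLU GCN on the complete binary tree of depth $L$, with root $x$, where each node averages its two children. Let $\hat K(x,x)$ be the output variance of the sampled network, given the drawn computation graph. Suppose that, for every assignment of unit input vectors, a nonnegative sampler achieves*

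$$|\hat K(x,x)-K(x,x)|\le\frac1{100L^3}$$

*with probability at least $0.9$. Then, with probability at least $0.7$, it uses more than $2^{(L-1)/20}$ distinct leaves.*

A small computation graph has many layers in which it hardly branches. In such a layer the activation is applied before the neighbors have been averaged, which raises the variance. Nonnegative weights cannot cancel the excess. The direction of this error agrees with the inflation of the covariance observed by Niu et al. (2025).

## 4 GCN Under Multilevel Walk Sampling

### 4.1 Splitting a Layer

A linear network is easy to sample, because one walk gives an unbiased estimate. We therefore split each layer into a linear part, shared by all nodes, and a remainder.

Append a zero coordinate to the inputs. This adds a column to $W_1$ and leaves $f$ unchanged. Let $r_1$ be the basis vector of the new coordinate, and set $r_{l+1}=\Phi_l(r_l)/\|\Phi_l(r_l)\|$, or any fixed unit vector if the denominator vanishes. Computing these reference vectors does not involve the graph.

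Let $\mathcal C_l$ be the closed convex cone of vectors whose angle to $r_l$ is at most

$$\psi_l=\frac{2\pi}{4+\beta^2(l-1)},$$

and let $\Pi_l$ be the Euclidean projection onto $\mathcal C_l$. Define

$$J_l=d^{-1/2}\operatorname{diag}\big(\dot\phi(W_lr_l)\big)W_l,\qquad R_l(u)=\Phi_l(\Pi_lu)-J_l\Pi_lu.\tag{3}$$

Then $\Phi_l=J_l+R_l$ on $\mathcal C_l$, and $R_l(0)=0$.

Let $\omega$ denote auxiliary randomness that is independent of the weights, such as the sampled walks. Write $\|Y\|_*=(\mathrm E_\omega\|Y\|^2)^{1/2}$, with the weights held fixed. Call $Y$ *adapted to layer $l$* if it is a function of $\omega,W_1,\dots,W_{l-1}$ and $\|Y\|_*<\infty$.

**Proposition 2.** *Let $\nu=25$.*

*(i) With probability at least $1-CNLe^{-cd/L^8}$, for all nodes $v$ and all $1\le j\le l\le L$,*

$$a_l(v)\in\mathcal C_l,\qquad\|a_l(v)\|\le2,\qquad \mathrm E_\omega\big[\|a_j(v_j)\|\;\big|\;v_l=v\big]\le5L\|a_l(v)\|.$$

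*(ii) If $e,u,u'$ are adapted to layer $l<L$, then with probability at least $1-2e^{-cd/L^2}$,*

$$\|J_le+R_l(u)-R_l(u')\|_*^2\le\Big(1+\frac\nu l\Big)\|e\|_*^2+\frac\nu l\|u-u'\|_*^2.\tag{4}$$

The remainder of layer $l$ has size about $l^{-1/2}$, and these sizes sum to about $\sqrt L$. Inequality (4) says that only their squares accumulate. The total is then $O(\log L)$, so a cost exponential in it is still polynomial in $L$.

### 4.2 The Sampler

Fix a walk $v_l,\dots,v_0$. Given guesses $u=(u_1,u_2,\dots)$ for the layer inputs along it, define

$$S_1(u)=h_0(v_0),\qquad S_{j+1}(u)=J_jS_j(u)+R_j(u_j).\tag{5}$$

Let $a=(a_j(v_j))_j$ be the true inputs. On the event of Proposition 2(i), induction on $j$ gives

$$\mathrm E_\omega[S_j(a)\mid v_j]=a_j(v_j).\tag{6}$$

The sampler iterates this fixed-point equation. Early corrections are large but cheap, so they receive many samples and are refreshed at many layers. Late corrections are expensive but small, so they receive few samples and are refreshed rarely.

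For $0<\delta\le1$, let $\Gamma_\delta$ be the grid of layers that starts at $1$ and in which $g$ is followed by $\lfloor(1+\delta)g\rfloor+1$. Let $g_\delta(j)$ be its largest point not exceeding $j$. Thus $j\le(1+\delta)g_\delta(j)$.

**Definition 2 (Multilevel walk sampling).** Let $M=4096\nu$. The level-$n$ estimate $U^n=(U^n_1,\dots,U^n_l)$ along a walk $v_l,\dots,v_0$ is defined recursively, with $U^0=0$. For $n\ge1$ and each $k=0,\dots,n-1$, put $\delta=M^{k-n}$ and do the following at every $g\in\Gamma_\delta$ with $g\le l$.

1. Draw $1/\delta$ new walks of length $g$ from $v_g$.
2. Along each of them, compute $D^k_g=S_g(U^k)-S_g(U^{k-1})$. For $k=0$, use $D^0_g=S_g(0)$.
3. Let $\bar D^k_g$ be the average of the results.

All draws use fresh randomness. Finally, set

$$U^n_j=\sum_{k=0}^{n-1}J_{j-1}\cdots J_g\,\bar D^k_g,\tag{7}$$

where the $k$-th term uses $g=g_\delta(j)$ with $\delta=M^{k-n}$, and an empty product is the identity.

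Each walk step requires $O(n)$ matrix-vector products.

**Theorem 3.** *Along a walk of length $L$ from a node $x$, the level-$n$ estimate takes at most $(7M^2)^nL$ further steps. If $n,\tau\ge1$ and $d\ge CL^8(\tau+\log(NLn))$, then with probability at least $1-e^{-\tau}$ over the weights,*

$$\|U^n_j-a_j(v_j)\|_*\le2^{1-n}L^{9\nu}\qquad\text{for all }j\le L.$$

The error halves with each level, while the cost grows by a factor that does not depend on the depth. Hence $O(\log(L/\epsilon))$ levels suffice.

Theorem 3 supplies the inputs of all layers along the walk, which is what backpropagation needs. Let $B(u)$ be the result of backpropagating through the graph-free network, with $u_l$ used as the stored input of layer $l$. Define $\hat a(x)$ and $\hat\nabla f(x)$ as the averages of $U^n_L$ and $B(U^n)$ over $m$ independent walks from $x$. Put $\hat f(x)=\langle w_L,\hat a(x)\rangle$.

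**Theorem 4.** *Let $0<\epsilon<1$, $\tau\ge1$, and $d\ge(L\tau/\epsilon)^C\log(2N)$. There are $n$ and $m$, depending only on $L,\tau,\epsilon$, for which the sampler takes at most $(L\tau/\epsilon)^C$ steps and the following holds. For every graph, all inputs, and every node $x$, with probability at least $1-e^{-\tau}$ over the weights,*

$$\|\hat a(x)-a_L(x)\|_*\le\epsilon,\qquad\|\hat f(x)-f(x)\|_*\le\epsilon,\qquad\|\hat\nabla f(x)-\nabla f(x)\|_*\le\epsilon.$$

*On the same event, $\|a_L(x)\|\le2$, $f(x)^2\le C\tau$, and $\|\nabla f(x)\|^2\le CL\tau$.*

### 4.3 Training

The exponentially small failure probability lets us carry Theorem 4 from the initial weights to the trained ones.

Give each training node a loss $\ell_x$ such that $\ell_x'$ is $1$-Lipschitz and $|\ell_x'(0)|\le1$. Examples are the logistic loss and the squared loss with labels in $[-1,1]$. Fix any mini-batches $\mathcal B_0,\dots,\mathcal B_{T-1}$. Noisy gradient descent with weight decay is

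$$\theta_{i+1}=\sqrt{1-\gamma^2}\,\theta_i-\eta G_i+\gamma\xi_i,\qquad G_i=\frac1{|\mathcal B_i|}\sum_{x\in\mathcal B_i}\operatorname{clip}\big(\ell_x'(f(x))\nabla f(x)\big).\tag{8}$$

Here $0<\gamma\le1$, the vectors $\theta_0,\xi_0,\xi_1,\dots$ are independent standard normal, $f$ is evaluated at $\theta_i$, and $\operatorname{clip}$ is the projection onto the centered ball of radius $\Lambda\ge1$. *Sampled training* uses $\hat f$ and $\hat\nabla f$ instead, with new walks at every step.

**Theorem 5.** *Let $0<\epsilon<1$, $H=1+T(\eta\Lambda/\gamma)^2$, and $d\ge(LH/\epsilon)^C\log(2N)$. With at most $(LH/\epsilon)^C$ walk steps per mini-batch element, the laws of $(\theta_0,\dots,\theta_T)$ under sampled training and under (8) are within $\epsilon$ in total variation. This holds for every graph and all inputs.*

Consequently, any guarantee for the network trained by (8), such as a bound on its test error, holds after sampled training with an additional failure probability of at most $\epsilon$. No convexity or eigenvalue condition is needed, and the noise level $\gamma$ may be inverse-polynomially small.

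The noise-free evolution (2) is reproduced as well. Let $\hat K$ and $\hat\Theta$ be the Gram matrices of the vectors $\hat a(x)$ and $\hat\nabla f(x)$. Let $\hat\mu_c(t)$ and $\hat K_{cc}(t)$ be obtained from them through (2).

**Corollary 6.** *Fix $N_0$ training and test nodes, labels in $[-1,1]$, and $\lambda_0,\epsilon\in(0,1)$. Put $Q=(LN_0/(\lambda_0\epsilon))^C$ and let $d\ge Q\log(2N)$. With at most $Q$ walk steps, the following holds with probability at least $1-\epsilon$: if $\Theta_{bb}\succeq\lambda_0I$, then*

$$\sup_{0\le t\le\infty}\Big(\|\hat\mu_c(t)-\mu_c(t)\|+\|\hat K_{cc}(t)-K_{cc}(t)\|\Big)\le\epsilon.$$

The budget does not depend on $d$, so it stays polynomial as the width tends to infinity.

### 4.4 Discussions

Theorems 1 and 4 give an exponential separation on a single task. Estimating $K(x,x)$ within $L^{-3}/100$ costs $2^{\Omega(L)}$ nodes for every nonnegative sampler and $L^{O(1)}$ nodes for ours. Definition 2 escapes the lower bound because it subtracts estimates and treats the two parts of a layer separately.

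These results establish polynomial complexity, and they do not yet give a practical algorithm. We have not optimized the constants, and the exponent of $L$ produced by the proof is in the thousands. Theorem 5 also requires a width polynomial in $H$, so it concerns the overparameterized regime.

## 5 From ReLU to Saturating Activations

The method applies to other layers that admit a splitting with property (4). Let $\phi=\lambda\sigma$, where $\sigma$ is $\tanh$ or $\frac{\sqrt\pi}2\operatorname{erf}$, so that $\lambda>0$ is the slope at zero. For bias-free networks, $\lambda=1$ is the edge of chaos, which separates the ordered and chaotic phases of signal propagation (Poole et al., 2016). It is also the exact threshold for neighborhood explosion.

**Theorem 7.** *(i) If $\lambda\le1$, then Theorems 3–5 and Corollary 6 hold, with suitable $J_l$, $\mathcal C_l$, and an absolute constant $\nu$.*

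*(ii) If $\lambda>1$, there is $q_*>0$, independent of $L$, with the following property. Any randomized algorithm that estimates the infinite-width $K(x,x)$ within $q_*/3$ with probability $2/3$, for all graphs and inputs, must read at least $\frac13\lfloor\lambda^{(L-1)/2}\rfloor$ input vectors in the worst case.*

## 6 Additional Related Work and Concluding Remarks

One way to remove the bias of sampling is to store past embeddings (Chen et al., 2018b; Shi et al., 2023). This takes memory proportional to the graph and requires visiting the stored nodes. Li et al. (2022a) proved generalization bounds under topology sampling for GCNs with up to three layers. Epping et al. (2024) identified a chaotic phase of the GCN-GP in their study of oversmoothing.

Recursion (1) is a repeatedly nested expectation. Multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) gives good rates in $\epsilon$ for such quantities at fixed depth (Syed & Wang, 2023; Şen et al., 2026), but these bounds are not polynomial in the depth.

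The telescoping of fixed-point iterates in Definition 2 is the multilevel Picard idea of E et al. (2016). The closest result is that of Beck et al. (2020), who obtained polynomial cost for nested expectations. In their model case, the nonlinear part of each of the $L$ steps has Lipschitz constant $O(1/L)$, which is much smaller than the remainder of a ReLU layer. Grids of several resolutions along a path appear in Hutzenthaler et al. (2021), and path-valued iterates appear in Neufeld et al. (2025). The $1/l$ decay of angles in graph-free ReLU networks is known (Hayou et al., 2019). Comparing noisy algorithms through relative entropy follows Dalalyan (2017) and Raginsky et al. (2017).

For the networks studied here, exponential cost is a property of the established samplers and can be avoided, up to the edge of chaos. The main remaining problem is to reach a small exponent. We also leave open nonzero biases, attention layers, and noise-free training at polynomial width.

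## A Proofs

### A.1 Gaussian Estimates

Throughout, $w$ is a standard normal vector, playing the role of a row of a weight matrix. For $\psi\in[0,\pi]$, put

$$\chi(\psi)=\frac{\sin\psi-\psi\cos\psi}\pi=\frac1\pi\int_0^\psi t\sin t\,dt\ \ge\ \frac{\psi^2\sin\psi}{3\pi}.\tag{9}$$

The inequality follows from the concavity of the sine. For vectors $u,u'$ at angle $\psi$, the arc-cosine formula (Cho & Saul, 2009) gives

$$\mathrm E\,\phi(\langle w,u\rangle)\phi(\langle w,u'\rangle)=\|u\|\|u'\|\kappa(\psi),\qquad\kappa(\psi)=\cos\psi+2\beta^2\chi(\psi).\tag{10}$$

Since $\kappa'(\psi)=-(1-2\beta^2\psi/\pi)\sin\psi$, the function $\kappa$ decreases on $[0,\pi/2]$.

**Lemma 8.** *(a) Suppose $|F(w)|\le w^T\Sigma w+s$, with $\Sigma\succeq0$ and $s\ge0$. For $0<\zeta\le1$, the average of $d$ independent copies of $F(w)$ is within $\zeta(\operatorname{tr}\Sigma+s)$ of its mean with probability at least $1-2e^{-cd\zeta^2}$. For $\tau\ge1$, we have $w^T\Sigma w\le C\tau\operatorname{tr}\Sigma$ with probability at least $1-e^{-\tau}$.*

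*(b) Let $u,u'\ne0$ have angle $\psi$, and let $\Omega$ be the event that $\langle w,u\rangle$ and $\langle w,u'\rangle$ have opposite signs. Then $\Pr(\Omega)=\psi/\pi$, and $\mathrm E[1_\Omega\langle w,e\rangle^2]\le2\psi\|e\|^2/\pi$ for every $e$.*

*(c) For all $u,e$ and $s\ge0$, we have $\mathrm E[\dot\phi(\langle w,u\rangle)^2(\langle w,e\rangle^2+s)]\le\|e\|^2+s$.*

*Proof.* (a) Diagonalize $\Sigma$. By the triangle inequality, the subexponential norm of $w^T\Sigma w+s$ is at most $C(\operatorname{tr}\Sigma+s)$. This gives the tail bound, and it bounds the subexponential norm of $F-\mathrm EF$ in the same way. Now apply Bernstein's inequality (Vershynin, 2018, Section 2.8): an average of $d$ independent centered variables of subexponential norm at most $1$ exceeds $t$ in absolute value with probability at most $2e^{-cd\min(t,t^2)}$.

(b) Project $w$ onto a plane containing $u$ and $u'$. The event $\Omega$ depends only on the direction of the projection, which is uniform. The squared length of the projection is independent of its direction and has mean $2$. The orthogonal component is independent of both and is centered.

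(c) Symmetrize under $w\mapsto-w$ and use $\dot\phi(z)^2+\dot\phi(-z)^2\le2$. ∎

### A.2 Proof of Theorem 1 (Lower bound for nonnegative samplers)

At infinite width, features are vectors in Hilbert spaces. By (10), a ReLU layer is a positively homogeneous, norm-preserving map $\Phi$ with

$$\langle\Phi u,\Phi u'\rangle=\langle u,u'\rangle+\|u\|\|u'\|\chi(\angle(u,u'))\ge\langle u,u'\rangle.\tag{11}$$

Put $\epsilon=1/(100L^3)$, and fix a computation graph that uses $Q$ distinct leaves. Weight each path from the root to layer $0$ by the product of its edge weights, and let $m$ be the total weight. If all inputs equal one unit vector, then $K(x,x)=1$ and $\hat K(x,x)=m^2$. Hence $|m^2-1|\le\epsilon$ with probability at least $0.9$. Assume that this holds, and normalize the path weights to a probability distribution.

**Few leaves force little branching.** Let $z$ be the layer-$j$ vertex of a random path, and let $p_z$ be the conditional probability that the path next turns left. Put $\mu_j=\mathrm E\min(p_z,1-p_z)$. The vertex $z$ determines all earlier turns, and the binary entropy of $p$ is at least $2\min(p,1-p)$. The chain rule for the entropy of the final leaf therefore gives

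$$2\sum_{j=1}^{L-1}\mu_j\le\log_2Q.$$

If $Q\le2^{(L-1)/20}$, then $\mu_j\le1/20$ for at least half of the indices $j\in\{1,\dots,L-1\}$.

**The $j$-th input.** Give each leaf one of two orthonormal vectors, according to whether its ancestor at height $j-1$ is a left or a right child. The true features at height $j-1$ are two unit vectors $u_\pm$, at some angle $\psi\le\pi/2$. Every node at height $j$ receives $(u_++u_-)/2$. Therefore

$$K(x,x)=q:=\frac{1+\cos\psi}2.$$

To bound $\chi(\psi)$ from below, consider the chord length $\rho=2\sin(\psi/2)$. On $[0,\pi/2]$ we have $\rho\le\psi\le1.12\rho$ and $\rho\,d\rho=\sin\psi\,d\psi$. Thus (9) gives $\rho^3/(3\pi)\le\chi(\psi)\le\rho^3/8$. One layer replaces $\rho^2$ by $\rho^2-2\chi(\psi)$. The new chord is at least $\rho(1-\rho/4)$, so $1/\rho$ increases by at most $1$. Starting from $\rho=\sqrt2$, we obtain $\rho\ge1/L$ at height $j-1$. Hence

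$$\chi:=\chi(\psi)\ge\frac1{3\pi L^3}>8\epsilon.$$

**The sampled variance.** The input of a layer-$j$ vertex $z$ is $u_z=p_zu_++(1-p_z)u_-$, multiplied by the total weight of the paths below $z$. The weights are nonnegative, so applying (11) in all layers above $j$ gives

$$\hat K(x,x)\ge m^2\,\|\mathrm E\,\Phi u_z\|^2.$$

The functions $F_\pm(u)=\langle\Phi u,\Phi u_\pm\rangle-\langle u,u_\pm\rangle$ are nonnegative. They are also convex, because ReLU is convex and nonnegative. We have $F_-(u_+)=\chi$ and $\nabla F_-(u_+)=(u_+\sin\psi-\psi u_-)/\pi$. By (9),

$$\langle\nabla F_-(u_+),u_+-u_-\rangle=\frac{(\sin\psi+\psi)(1-\cos\psi)}\pi\le\frac{\psi^3}\pi\le5\chi.$$

Convexity gives $F_-(u_z)\ge\chi(1-5(1-p_z))$, and symmetrically $F_+(u_z)\ge\chi(1-5p_z)$. For $y=(\Phi u_++\Phi u_-)/2$, it follows that

$$\|y\|^2=q+\frac\chi2\le1,\qquad\langle\mathrm E\,\Phi u_z,y\rangle\ge q+\frac\chi2(1-5\mu_j).$$

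If $\mu_j\le1/20$, then

$$\|\mathrm E\,\Phi u_z\|^2\ge2\langle\mathrm E\,\Phi u_z,y\rangle-\|y\|^2\ge q+\chi/4.$$

So $\hat K(x,x)\ge q+\chi/4-\epsilon>q+\epsilon$, and the sampler fails on the $j$-th input.

**Conclusion.** On the event that $Q\le2^{(L-1)/20}$ and $|m^2-1|\le\epsilon$, the sampler fails for at least half of the indices $j$. The law of the computation graph is the same for all inputs, and each input fails with probability at most $0.1$. The event thus has probability at most $0.2$, and $\Pr(Q\le2^{(L-1)/20})\le0.3$. ∎

### A.3 Proof of Proposition 2 (Splitting a layer)

**Property (i).** All $a_1(v)$ are orthogonal to $r_1$, so they lie in $\mathcal C_1$. Suppose that all $a_l(v)$ lie in $\mathcal C_l$, and condition on $W_1,\dots,W_{l-1}$. Zero vectors are mapped to zero and need no attention.

Let $\zeta=c_0L^{-4}$ for a small absolute constant $c_0$. Apply Lemma 8(a) to $\|\Phi_l(r_l)\|^2$, $\|\Phi_l(u)\|^2$, and $\langle\Phi_l(u),\Phi_l(r_l)\rangle$, for each $u=a_l(v)/\|a_l(v)\|$. Except with probability $CNe^{-cd\zeta^2}$, all of them are within $2\zeta$ of the means given by (10). Writing $\psi=\angle(a_l(v),r_l)\le\psi_l$, we obtain

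$$\frac{\|h_l(v)\|}{\|a_l(v)\|}\le1+\zeta,\qquad\min\Big\{\cos\angle(h_l(v),r_{l+1}),\ \frac{\langle h_l(v),r_{l+1}\rangle}{\|a_l(v)\|}\Big\}\ge\kappa(\psi)-C\zeta.\tag{12}$$

We have $\psi_l-\psi_{l+1}\le\beta^2\psi_l^2/(2\pi)$ and $\psi_l\ge1/L$. Hence (9) gives

$$\kappa(\psi_l)-\cos\psi_{l+1}\ge\Big(\frac2{3\pi}-\frac1{2\pi}\Big)\beta^2\psi_l^2\sin\psi_l\ge cL^{-4}.$$

For small $c_0$, all $h_l(v)$ therefore lie in $\mathcal C_{l+1}$. By convexity, so do their averages $a_{l+1}(v)$. This completes the induction, and (12) also gives $\|a_l(v)\|\le(1+\zeta)^L\le2$.

For the last claim, note that $\kappa(\psi)\ge\max\{\cos\psi,\,2/(\pi L)\}$ on $[0,\pi/2]$. Thus (12) implies

$$\langle h_l(v),r_{l+1}\rangle\ge\Big(1-\frac1L\Big)\max\Big\{\langle a_l(v),r_l\rangle,\ \frac{2\|a_l(v)\|}{\pi L}\Big\}.$$

For $j<l$, use the second alternative at layer $j$ and the first at the later layers. Since $(1-1/L)^{L-1}\ge1/e$,

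$$\|a_l(v)\|\ge\langle a_l(v),r_l\rangle\ge\frac2{e\pi L}\,\mathrm E_\omega\big[\|a_j(v_j)\|\;\big|\;v_l=v\big].$$

As $e\pi/2<5$, this proves the claim. The case $j=l$ is trivial.

**Property (ii).** Condition on $W_1,\dots,W_{l-1}$, and first fix $\omega$. Let $y=\Pi_lu-\Pi_lu'$, so that $\|y\|\le\|u-u'\|$. The segment $u_s=\Pi_lu'+sy$, $0\le s\le1$, lies in $\mathcal C_l$. Let $\Omega_s$ be the event that $\langle w,u_s\rangle$ and $z=\langle w,r_l\rangle$ have opposite signs. The coordinate of $\sqrt d\,(J_le+R_l(u)-R_l(u'))$ belonging to the row $w$ is almost surely

$$(\alpha+\beta\operatorname{sgn}z)\langle w,e\rangle-2\beta\operatorname{sgn}(z)\,\langle w,y\rangle\int_0^11_{\Omega_s}\,ds.\tag{13}$$

Square this and take the mean over $w$. The part of the cross term containing $\alpha\beta$ is odd in $w$, so it vanishes. By Lemma 8(b), (c) and the Cauchy–Schwarz inequality, the mean is at most

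$$\|e\|^2+\frac{8\beta^2\psi_l}\pi\big(\|e\|\|y\|+\|y\|^2\big)\le\|e\|^2+\frac{24}l\big(\|e\|^2+\|y\|^2\big),$$

where we used $\beta^2\psi_l\le2\pi/l$.

Now let $F(w)$ be the mean over $\omega$ of the square of (13). The left side of (4) is the average of $F$ over the rows of $W_l$. Moreover, $F(w)\le w^T\Sigma w$ with $\Sigma=8\,\mathrm E_\omega[ee^T+yy^T]$. Lemma 8(a) with $\zeta=1/(8L)$ gives (4). ∎

### A.4 Proof of Theorem 3 (Estimates along a walk)

**Cost.** Let $\mathcal N_n(l)$ be the number of new steps for a walk of length $l$, with $\mathcal N_0=\mathcal N_{-1}=0$. Consecutive points of $\Gamma_\delta$ have ratio greater than $1+\delta$, so those not exceeding $l$ sum to at most $2l/\delta$. Assuming $\mathcal N_k(g)\le(7M^2)^kg$ for $k<n$, we get

$$\mathcal N_n(l)=\sum_{k<n}M^{n-k}\sum_g\big(g+\mathcal N_k(g)+\mathcal N_{k-1}(g)\big)\le6l\sum_{k<n}M^{2(n-k)}(7M^2)^k\le(7M^2)^nl.$$

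**Setup.** Construct $U^0,\dots,U^n$ along the same walk from $x$, independently given the walk. Let $\mathcal F_j=\sigma(v_L,\dots,v_j)$, and abbreviate $a_j(v_j)$ to $a_j$. All expectations below are over $\omega$.

The entry $U^k_i$ uses only grid points $g\le i$, and the grids do not depend on the length of the walk. Hence, given $\mathcal F_j$, the lower part of the walk and its estimates at layers $i\le j$ have the same joint law as for a new walk of length $j$ from $v_j$.

We will apply (4) to at most $Cn^2L$ triples. Each is specified in advance and is adapted to its layer. By a union bound and the assumption on $d$, all these inequalities and Proposition 2(i) hold together with probability at least $1-e^{-\tau}$. Fix weights in this event.

Put $p=17\nu$. For a sequence $Y=(Y_j)$, define

$$[Y]^2=\sum_{j=1}^Lj^{-p-1}\|Y_j\|_*^2,\qquad E_k=[U^k-a].$$

It suffices to prove $E_n\le2^{1-n}$, because $(p+1)/2\le9\nu$.

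We use a discrete Gronwall bound. Suppose that nonnegative numbers satisfy $y_{j+1}\le(1+\nu/j)y_j+\nu q_j/j$. From $1+\nu/j\le(1+1/j)^\nu$ and $\sum_{j>i}j^{\nu-p-1}\le i^{\nu-p}/(p-\nu)$, we obtain

$$y_j\le\bar y_j:=j^\nu\Big(y_1+\nu\sum_{i<j}i^{-\nu-1}q_i\Big),\qquad\sum_jj^{-p-1}\bar y_j\le2y_1+\frac1{16}\sum_ii^{-p-1}q_i.\tag{14}$$

**One term of (7).** Fix $k<n$ and $\delta=M^{k-n}$. Along the main walk, let $D_j=D^k_j$ be as in Definition 2. With the convention $U^{-1}=0$, put

$$\Delta_j=\mathrm E[D_j\mid\mathcal F_j],\qquad q_j=\|U^k_j-U^{k-1}_j\|_*^2,\qquad b_k^2=\|D_1\|_*^2+\sum_jj^{-p-1}q_j.$$

Then $b_0\le1$. For $k\ge1$ we have $D_1=0$, and so $b_k\le E_k+E_{k-1}$. Define

$$\rho_j=R_j(U^k_j)-R_j(U^{k-1}_j),\qquad\bar\rho_j=\mathrm E[\rho_j\mid\mathcal F_j],\qquad I_j=J_j\Delta_j+\bar\rho_j-\Delta_{j+1}.$$

Since $D_{j+1}=J_jD_j+\rho_j$, the vector $I_j$ is $\mathcal F_j$-measurable and satisfies $\mathrm E[I_j\mid\mathcal F_{j+1}]=0$.

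Suppose that $e$ is adapted to layer $j$ and depends on $\omega$ only through the main walk. Apply (4) with copies of $U^k_j$ and $U^{k-1}_j$ computed on a new walk from $v_j$. Jensen's inequality, conditionally on the main walk, gives

$$\|J_je+\bar\rho_j\|_*^2\le(1+\nu/j)\|e\|_*^2+\nu q_j/j.\tag{15}$$

Taking $e=\Delta_j$ and using the orthogonality of $I_j$ and $\Delta_{j+1}$,

$$\|I_j\|_*^2\le(1+\nu/j)\|\Delta_j\|_*^2-\|\Delta_{j+1}\|_*^2+\nu q_j/j.$$

Multiply by $(j+1)^{-p}$ and sum. As $(j+1)^{-p}(1+\nu/j)\le j^{-p}$, the sum telescopes to

$$\sum_{j<L}(j+1)^{-p}\|I_j\|_*^2\le\nu b_k^2.\tag{16}$$

Write $g=g_\delta(j)$. The error of the $k$-th term of (7) decomposes as

$$J_{j-1}\cdots J_g\bar D^k_g-\Delta_j=Y_j-Y'_j+Z_j.$$

At grid points, $Y_g=Y'_g=0$ and $Z_g=\bar D^k_g-\Delta_g$. Between grid points,

$$Y_{j+1}=J_jY_j+I_j,\qquad Y'_{j+1}=J_jY'_j+\bar\rho_j,\qquad Z_{j+1}=J_jZ_j.$$

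Within one grid cell, $\prod_{g\le i<j}(1+\nu/i)\le(1+\delta)^\nu\le2$. Also $\mathrm E[Y_j\mid\mathcal F_j]=0$, so $J_jY_j$ is orthogonal to $I_j$. Using (4) with $u=u'=0$ for $Y$, and (15) for $Y'$, we find

$$\|Y_j\|_*^2\le2\sum_{g\le i<j}\|I_i\|_*^2,\qquad\|Y'_j\|_*^2\le2\sum_{g\le i<j}\frac{\nu q_i}i.$$

An index $i$ occurs in these sums only if $i<j\le(1+\delta)i$. There are at most $\delta i$ such $j$, and their weights $j^{-p-1}$ add up to at most $\delta(i+1)^{-p}$. With (16), this gives

$$[Y]^2\le2\nu\delta b_k^2,\qquad[Y']^2\le2\nu\delta b_k^2.$$

Given the main walk, $\bar D^k_g$ is an average of $1/\delta$ independent vectors, each distributed as $D_g$ given $\mathcal F_g$. Hence $\|Z_g\|_*^2\le\delta\|D_g\|_*^2$, and (4) gives $\|Z_j\|_*^2\le2\delta\|D_g\|_*^2$. By (4) again, (14) applies to $y_j=\|D_j\|_*^2$. Since $\bar y_g\le\bar y_j$, we get $[Z]^2\le4\delta b_k^2$. Altogether,

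$$[Y-Y'+Z]\le5\sqrt{\nu\delta}\,b_k.\tag{17}$$

**Summing the terms.** Summed over $k<n$, the vectors $\Delta_j$ telescope to $\mathrm E[S_j(U^{n-1})\mid\mathcal F_j]$. By (6), the squared $\|\cdot\|_*$-distance from this sum to $a_j$ is at most $y_j=\|S_j(U^{n-1})-S_j(a)\|_*^2$. By (4), the bound (14) applies with $y_1=0$ and $q_j=\|U^{n-1}_j-a_j\|_*^2$. Together with (17), this yields

$$E_n\le\frac14E_{n-1}+5\sqrt\nu\sum_{k<n}M^{-(n-k)/2}b_k.$$

The same inequality holds at every lower level. We have $E_0\le2$, because $\|a_1\|\le1$ and $\|a_j\|\le2$. If $E_k\le2^{1-k}$ for all $k<n$, then $b_k\le6\cdot2^{-k}$. Since $\sqrt M=64\sqrt\nu$,

$$E_n\le2^{-n}+30\sqrt\nu\,2^{-n}\sum_{i\ge1}\Big(\frac2{\sqrt M}\Big)^i=2^{-n}\Big(1+\frac{60\sqrt\nu}{64\sqrt\nu-2}\Big)\le2^{1-n}.\qquad∎$$

### A.5 Proof of Theorem 4 (Output and gradient)

Let $\epsilon_0\in(0,1)$, to be chosen below. Take the least $n$ with $2^{1-n}L^{9\nu}\le\epsilon_0$, and write $U=U^n$. We work on the events of Theorem 3 and Proposition 2(i). We also apply Lemma 8(a) to the rows of each $W_l$, conditionally on the earlier layers, with $\zeta=\sqrt{\epsilon_0}/(4L)$.

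**A forward form of backpropagation.** For a direction $\dot\theta=(\dot W_1,\dots,\dot W_{L-1},\dot w_L)$, let $P_1(u)=0$ and

$$P_{l+1}(u)=d^{-1/2}\dot\phi(W_lu_l)\odot\big(W_lP_l(u)+\dot W_lu_l\big).$$

The vector $B(u)$ is characterized by

$$\langle B(u),\dot\theta\rangle=\langle w_L,P_L(u)\rangle+\langle\dot w_L,u_L\rangle.\tag{18}$$

By induction, $\mathrm E_\omega[P_l(a)\mid v_l]$ is the chain-rule derivative of $a_l(v_l)$ in the fixed direction $\dot\theta$. Hence $\nabla f(x)=\mathrm E_\omega B(a)$.

From now on, let $\dot\theta$ be standard normal and include it in $\omega$. Then $\|B\|^2=\mathrm E_{\dot\theta}\langle B,\dot\theta\rangle^2$, and $P_l(a)$ and $P_l(U)$ are adapted to layer $l$.

**Size of $P_l(a)$.** For each of the at most $N^L$ walks from $x$, Lemma 8(a), (c) gives

$$\mathrm E_{\dot\theta}\|P_{l+1}(a)\|^2\le(1+2\zeta)\big(\mathrm E_{\dot\theta}\|P_l(a)\|^2+\|a_l\|^2\big).$$

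Consequently, on every walk,

$$\mathrm E_{\dot\theta}\|P_l(a)\|^2+\|a_l\|^2\le2\sum_{j\le l}\|a_j\|^2\le8L.\tag{19}$$

**Propagation of the error.** Let $e_l=P_l(U)-P_l(a)$. Then

$$e_{l+1}=d^{-1/2}\dot\phi(W_lU_l)\odot\big(W_le_l+\dot W_l(U_l-a_l)\big)+e'_l,$$

$$e'_l=d^{-1/2}\big(\dot\phi(W_lU_l)-\dot\phi(W_la_l)\big)\odot\big(W_lP_l(a)+\dot W_la_l\big).$$

By Lemma 8(a), (c), the first summand has norm at most $(1+\zeta)(\|e_l\|_*+\epsilon_0)$.

Let $\psi$ be the angle between $U_l$ and $a_l$, taken to be $\pi$ if either vanishes. Two values of $\dot\phi$ differ by at most $2$, and $\psi$ does not depend on $\dot\theta$. Lemma 8(a), (b) and (19) therefore give

$$\|e'_l\|_*^2\le C\,\mathrm E_\omega\Big[\psi\sum_{j\le l}\|a_j\|^2\Big]+CL\zeta.$$

Split the expectation into two parts.

- Where $\|a_l\|\ge\sqrt{\epsilon_0}$, use $\psi\le\pi\|U_l-a_l\|/\|a_l\|$. This part is at most $4\pi L\sqrt{\epsilon_0}$.
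- Where $\|a_l\|<\sqrt{\epsilon_0}$, use $\psi\le\pi$, $\|a_j\|^2\le2\|a_j\|$, and the last inequality of Proposition 2(i). This part is at most $10\pi L^2\sqrt{\epsilon_0}$.

Thus

$$\|e'_l\|_*^2\le CL^2\sqrt{\epsilon_0},\tag{20}$$

and summing over the layers gives $\|e_L\|_*\le CL^2\epsilon_0^{1/4}$.

**The output layer.** Apply the tail bound of Lemma 8(a) to $w_L$, with $\Sigma=\mathrm E_\omega YY^T$, for $Y=U_L-a_L$, $a_L$, $e_L$, and $P_L(a)$. In each case, $\|\langle w_L,Y\rangle\|_*^2\le C\tau\|Y\|_*^2$. By (18) and (19),

$$\|\hat f(x)-f(x)\|_*^2\le C\tau\epsilon_0^2,\qquad f(x)^2\le C\tau,$$

$$\|B(U)-B(a)\|_*^2\le C\tau L^4\sqrt{\epsilon_0},\qquad\|B(a)\|_*^2\le C\tau L.$$

The last inequality bounds $\|\nabla f(x)\|^2$. Averaging over $m$ independent walks gives

$$\|\hat\nabla f(x)-\nabla f(x)\|_*^2\le C\tau\big(L^4\sqrt{\epsilon_0}+L/m\big).$$

Choose $\epsilon_0=c\epsilon^4/(\tau^2L^8)$ and $m=\lceil C\tau L/\epsilon^2\rceil$. Then $n\le C\log(L\tau/\epsilon)$, so the number of steps is at most $(L\tau/\epsilon)^C$.

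The events used for the rows fail with total probability at most $CLN^Le^{-cd\zeta^2}$. Use $\tau+C$ in place of $\tau$ for the other events. Under the stated bound on $d$, the total failure probability is at most $e^{-\tau}$. ∎

### A.6 Proof of Theorem 5 (Training trajectories)

Let $\mathbb P$ be the law of the trajectory (8), and let $\hat{\mathbb P}$ be its law under sampled training. Let $\mathbb Q$ be its law when $\eta=0$. Under $\mathbb Q$, every $\theta_i$ is standard normal.

Since $\|G_i\|\le\Lambda$, each one-step likelihood ratio of $\mathbb P$ to $\mathbb Q$ has conditional second moment at most $e^{(\eta\Lambda/\gamma)^2}$. Hence $\mathrm E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^H$.

Apply Theorem 4 with parameters $\tau$ and $\epsilon_1$, and let $\mathcal E_x$ be the set of weights for which its conclusion fails at $x$. The Cauchy–Schwarz inequality gives

$$\mathbb P(\theta_i\in\mathcal E_x)\le e^{(H-\tau)/2}.$$

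The sampled and the exact loss gradients at $x$ differ in norm by at most

$$|\hat f-f|\,\|\hat\nabla f\|+(1+|f|)\,\|\hat\nabla f-\nabla f\|.$$

Outside $\mathcal E_x$, the mean of this quantity is at most $C\sqrt{L\tau}\,\epsilon_1$. Clipping does not increase the difference, and it bounds the difference by $2\Lambda$. Using $\Lambda\ge1$ and convexity over the mini-batch, the sampled version $\hat G_i$ of $G_i$ satisfies

$$\mathrm E_{\mathbb P}\mathrm E_\omega\|\hat G_i-G_i\|^2\le\Lambda^2\big(C\sqrt{L\tau}\,\epsilon_1+4e^{(H-\tau)/2}\big).$$

A transition of $\hat{\mathbb P}$ is a mixture, over $\omega$, of Gaussians with covariance $\gamma^2I$. By the chain rule for relative entropy and its convexity in the second argument,

$$\mathrm{KL}(\mathbb P\,\|\,\hat{\mathbb P})\le\frac{\eta^2}{2\gamma^2}\sum_{i<T}\mathrm E_{\mathbb P}\mathrm E_\omega\|\hat G_i-G_i\|^2\le H\big(C\sqrt{L\tau}\,\epsilon_1+2e^{(H-\tau)/2}\big).$$

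Take $\tau=H+2\log(4H/\epsilon^2)$ and $\epsilon_1=c\epsilon^2/(H\sqrt{L\tau})$. The right side is then at most $\epsilon^2$, and Pinsker's inequality gives the claim. The width and the cost required by Theorem 4 are of the stated size. ∎

### A.7 Proof of Corollary 6 (Evolution of the GP)

Apply Theorem 4 at each of the $N_0$ nodes, with $\tau=1+\log(2N_0/\epsilon)$ and accuracy $\epsilon_1\sqrt{\epsilon/(4N_0)}$, where $\epsilon_1<1$. By Markov's inequality and a union bound, all $\hat a(x)$ and $\hat\nabla f(x)$ are within $\epsilon_1$ of their targets with probability at least $1-\epsilon$. On these nodes, the four kernel matrices then have norm at most $CN_0L\tau$, and

$$\|\hat K-K\|+\|\hat\Theta-\Theta\|\le CN_0\sqrt{L\tau}\,\epsilon_1.$$

If the right side is at most $\lambda_0/2$, then $\hat\Theta_{bb}\succeq\lambda_0I/2$. Duhamel's formula gives

$$\|e^{-s\hat\Theta_{bb}}-e^{-s\Theta_{bb}}\|\le se^{-s\lambda_0/2}\|\hat\Theta-\Theta\|.$$

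Uniformly in $t$, the two versions of the integral in (2) thus have norm at most $2/\lambda_0$ and differ by at most $4\lambda_0^{-2}\|\hat\Theta-\Theta\|$. The mean and the covariance in (2) are polynomials of fixed degree in this integral, the kernel blocks, and $y_b$. The choice $\epsilon_1=(\lambda_0\epsilon/(LN_0))^C$ therefore suffices. ∎

### A.8 Proof of Theorem 7 (Threshold for saturating activations)

Let $V(q)=\mathrm E\,\sigma(\sqrt q\,Z)^2$ for a standard normal $Z$. For both activations, $V$ is continuous and increasing, $V(q)<q$ for $q>0$, and $V(q)=q-2q^2+o(q^2)$ as $q\to0$. Moreover, $\dot\sigma$ is $1$-Lipschitz and $0\le1-\dot\sigma(z)\le\min(1,z^2)$.

**Part (i).** By compactness, there is $c_0\in(0,1]$ with $V(q)\le q-2c_0q^2$ on $[0,1]$. Put $q_l=1/(1+c_0(l-1))$. Let $\mathcal C_l$ be the centered ball of radius $\sqrt{q_l}$, let $J_l=\lambda d^{-1/2}W_l$, and define $R_l$ by (3).

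If all $a_l(v)$ lie in $\mathcal C_l$, then Lemma 8(a) with $\zeta=c_0/L^2$ gives

$$\|h_l(v)\|^2\le V(q_l)+\zeta\le q_l-c_0q_l^2\le q_{l+1}.$$

By induction, $a_l(v)\in\mathcal C_l$ for all $v$ and $l$, except with probability $2NLe^{-cd/L^4}$. This gives the first two claims of Proposition 2(i).

Let $z=\langle w,\Pi_lu\rangle$ and $z'=\langle w,\Pi_lu'\rangle$. The corresponding coordinate of $\sqrt d\,(R_l(u)-R_l(u'))$ is at most $\min(1,z^2+z'^2)|z-z'|$ in absolute value. The square of the analogue of (13) is therefore at most

$$\langle w,e\rangle^2+\min(1,z^2+z'^2)\big(\langle w,e\rangle^2+2|z-z'|^2\big).$$

Centered jointly normal variables satisfy $\mathrm E[z^2y^2]\le3\,\mathrm Ez^2\,\mathrm Ey^2$. So the mean of this bound is at most $\|e\|^2+12q_l(\|e\|^2+\|u-u'\|^2)$. Since $q_l\le1/(c_0l)$, the concentration step of Section A.3 proves Proposition 2(ii) with $\nu=\lceil12/c_0\rceil+1$.

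The proof of Theorem 3 uses nothing else about the layers. In the proof of Theorem 4, Lemma 8(c) holds because $|\dot\phi|\le1$. Lemma 8(b) and the last claim of Proposition 2(i) were used there only to obtain (20). Here $\dot\phi$ is bounded and $1$-Lipschitz, so Lemma 8(a) and (19) directly give $\|e'_l\|_*^2\le CL(\epsilon_0^2+\zeta)$, which implies (20). Theorem 5 and Corollary 6 follow from Theorem 4 as before.

**Part (ii).** Since $V(q)/q\to1$ as $q\to0$, there is $q_*\in(0,1]$ with $\lambda^2V(q)\ge\lambda q$ on $[0,q_*]$. Let $m=\lfloor\lambda^{(L-1)/2}\rfloor$. Take a directed path $x=v_L\to\dots\to v_1$, and let $v_1$ average $m$ leaves.

If all inputs vanish, then $K(x,x)=0$. If exactly one leaf has a unit input, then $\|a_1(v_1)\|^2=m^{-2}$. At infinite width, each layer maps the squared norm $q$ to $\lambda^2V(q)\ge\min(\lambda q,q_*)$. Hence

$$K(x,x)\ge\min\big(\lambda^{L-1}m^{-2},\,q_*\big)=q_*.$$

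Suppose that an algorithm reads at most $Q$ inputs. On the zero input, some leaf is read with probability at most $Q/m$. Placing the unit vector at that leaf changes the law of the answer by at most $Q/m$ in total variation. Success on both inputs requires a change of at least $1/3$, so $Q\ge m/3$. ∎
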